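# ON PRUNINGS, INTERVALS, AND A SINGLE RECURRENCE FOR KNAPSACKS AND PARTITIONS IN ROOTED TREES

Claude

*Autonomous unpublished manuscript*

## Abstract

Let T be an n-vertex tree carrying non-negative integer weights and values. Johnson and Niemi used "left-right" dynamic programming to obtain pseudo-polynomial algorithms and approximation schemes for three problems on T: the Out-tree Knapsack, In-tree Knapsack, and Tree Partition problems. We derive all six of their time bounds from one two-term recurrence and one rounding loop. The recurrence is folklore for out-trees, and the other problems need only a change of coefficients. With unit-cost arithmetic, each problem is solved in time $O(n(P^*+1))$, where $P^*$ is the optimal value, and approximated to relative error $\varepsilon\le 1$ in time $O(n^2/\varepsilon)$. For Tree Partition this improves the original bounds by a factor of n.

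## 1. Introduction

Consider a rooted tree $T=(V,E)$ on n vertices, with non-negative integer vertex weights $w(v)$ and a capacity $B\ge\max_v w(v)$. In the two knapsack problems each vertex also has a non-negative integer value $p(v)$, and we seek a vertex set of weight at most B and greatest value. In the *Out-tree Knapsack* problem the set must contain the parent of each non-root member. In the *In-tree Knapsack* problem it must contain all children of each member. We write $P=p(V)$.

In the *Tree Partition* problem the values are on the edges. We seek a *cut* $C\subseteq E$ of least value such that every component of $T-C$ has weight at most B. (Allowing disconnected blocks gains nothing, since splitting a block into its components cuts no further edge.) In each problem $P^*$ denotes the optimal value.

All three problems are NP-hard. Algorithms that merge the tables of sibling subtrees, such as that of Lukes [9], take time quadratic in the table length. The main result of Johnson and Niemi [6] is that a linear dependence is possible. Their bounds, with a factor $P^*$ or $P-P^*$ read as at least 1, are these.

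| Problem | Optimal solution | Relative error $\varepsilon$ |
|---|---|---|
| Out-tree Knapsack | $O(nP^*)$ | $O(n^2(1/\varepsilon+\log n))$ |
| In-tree Knapsack | $O(n(P-P^*))$ | $O(n^3/\varepsilon)$ |
| Tree Partition | $O(n^2P^*)$ | $O(n^3(1/\varepsilon+\log P^*))$ |

We prove a theorem that contains every entry of this table. As in [6], arithmetic operations, including division with rounding, have unit cost.

**Theorem.** *For each of the three problems defined above:*

*(a) An optimal solution can be found in time $O(n(P^*+1))$. For the two knapsack problems one can also be found in time $O(n(P-P^*+1))$.*

*(b) Given $0<\varepsilon\le1$, a feasible solution whose value is within $\varepsilon P^*$ of $P^*$ can be found in time $O(n^2/\varepsilon)$.*

The proof in [6] sets up a separate system of three rules for each problem. For Tree Partition it needs a four-index table and a class of "normal" solutions. Its approximation schemes distinguish three ways in which a rounded run can fail, and the search that accelerates them does not apply to in-trees. Our proof uses one rule, whose justification is that a subtree is an interval in postorder, and a rounding loop in which no run can fail.

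Most of the ingredients have appeared before. Cho and Shaw [1] gave a depth-first variant of the out-tree algorithm, and Kumabe, Maehara and Sin'ya [7] a recursive one. The shortest version we know, "take the next vertex or skip its subtree", is programming folklore. Our recurrence is that one with general coefficients, and it is closely related to the recurrence for knapsacks with interval conflicts [11]. For the exact out-tree bound alone, therefore, we claim no advance on the folklore. The simplification lies in obtaining the whole theorem from it.

Filling a table in order of increasing value follows Hassin [3]. Sharing a table along a path of first, or heaviest, children occurs in [14] and [7, Lemma 1], and the path decomposition is that of [13]. In [7] this sharing leaves a factor $\log n$. We show that for Tree Partition the factor disappears, and we know of no earlier $O(nP^*)$ bound for that problem.

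Our rounding loop descends from [5]. It merges into one loop the three stages of Holzmüller's scheme for restricted shortest paths [4]: a bottleneck estimate (from [8]), a search by halving, and a final run. See also [2], and see [10] for the general subset setting. None of these results is assumed below.

Section 2 gives the recurrence and applies it to out-trees. Sections 3 and 4 treat in-trees and partitions, completing part (a). Section 5 proves part (b). Section 6 recovers the storage reduction of [6] for the exact algorithms.

## 2. Out-Tree Knapsacks and the Pruning Recurrence

Number the vertices of a rooted forest $1,\dots,n$ in postorder. The subtree $T_i$, consisting of i and all its descendants, is then an interval:

$$T_i=\{s(i)+1,\dots,i\},\qquad s(i)=i-|T_i|.$$

A *pruning* of $\{1,\dots,i\}$ is a family of pairwise disjoint subtrees $T_j$ with $j\le i$. The members of the family are *pruned*, and the vertices of $\{1,\dots,i\}$ that lie in no member are *kept*.

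Give each vertex j two (weight, value) pairs of non-negative integers. The pair $(a_j,b_j)$ is charged if j is kept, and $(a'_j,b'_j)$ is charged if $T_j$ is a member of the family. Adding the charges gives the weight and value of the pruning. A pruning of the whole forest is *feasible* if its weight is at most B.

**Lemma 1.** *If a feasible pruning exists, then one of least value, or one of greatest value, can be found in time $O(n(K+1))$, where K is its value.*

*Proof.* Let $Y[i,q]$ be the least weight of a pruning of $\{1,\dots,i\}$ whose value is at most q (when minimizing) or at least q (when maximizing). It is $\infty$ if there is no such pruning. In particular $Y[0,q]$ is 0 or $\infty$ according as the value 0 qualifies or not.

Of the subtrees $T_1,\dots,T_i$, only $T_i$ contains i. So either i is kept and the rest is an arbitrary pruning of $\{1,\dots,i-1\}$, or $T_i$ is pruned and the rest is an arbitrary pruning of $\{1,\dots,s(i)\}$. Hence

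$$Y[i,q]=\min\{\,a_i+Y[i-1,\;q-b_i],\ \ a'_i+Y[s(i),\;q-b'_i]\,\}.\tag{R}$$

Entries with $q<0$ need not be stored. They equal $\infty$ when minimizing and $Y[i,0]$ when maximizing.

Compute the columns $q=0,1,2,\dots$ in turn, each in order of increasing i. When minimizing, K is the first q with $Y[n,q]\le B$. When maximizing, $K+1$ is the first q with $Y[n,q]>B$. We thus stop after at most $K+2$ columns, each costing $O(n)$. Tracing (R) back from $Y[n,K]$ yields the pruning. □

A vertex set is closed under taking parents exactly when its complement is a disjoint union of subtrees $T_j$, that is, when it is the kept set of a pruning. To solve the Out-tree Knapsack problem in time $O(n(P^*+1))$ we therefore maximize with the charges

$$\text{keep: }(w(j),\,p(j)),\qquad\text{prune: }(0,\,0).$$

## 3. In-Trees and Complementary Values

A vertex set is closed under taking children exactly when it is the union of the members of a pruning. To solve the In-tree Knapsack problem in time $O(n(P^*+1))$ we maximize with

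$$\text{keep: }(0,\,0),\qquad\text{prune: }(w(T_j),\,p(T_j)).$$

All the subtree totals can be computed in linear time.

In either problem we may instead minimize the value left out of the knapsack, using the following charges.

| | keep | prune |
|---|---|---|
| Out-tree | $(w(j),\,0)$ | $(0,\,p(T_j))$ |
| In-tree | $(0,\,p(j))$ | $(w(T_j),\,0)$ |

Now $K=P-P^*$, which gives the second bound in part (a).

## 4. Partitioning a Tree

Let $e_j$ be the edge from j to its parent, and let $c(u)$ be the least value of a feasible cut of $T_u$. Thus $c(n)=P^*$. A feasible cut remains feasible when restricted to a subtree. Consequently

$$c(u)\le c(t)\ \text{ for }u\in T_t,\qquad\text{and}\qquad \sum_t c(t)\le P^*\ \text{ for pairwise disjoint }T_t.\tag{1}$$

To specify a cut of $T_u$, first specify the component containing u. This consists of u and the kept vertices of a pruning of the forest $T_u-u$. The cut then consists of the edge $e_j$ and an arbitrary cut of $T_j$, for each pruned $T_j$. It is feasible exactly when the kept vertices weigh at most $B-w(u)$ and the cuts of the $T_j$ are feasible. So $c(u)$ is the least value of a pruning of $T_u-u$ with capacity $B-w(u)$ and charges

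$$\text{keep: }(w(j),\,0),\qquad\text{prune: }(0,\;p(e_j)+c(j)).$$

A feasible pruning exists, since we may prune at every child of u.

Apply Lemma 1 for $u=1,\dots,n$ in turn. By (1), each run takes time $O(n(P^*+1))$. To obtain an optimal cut, trace back the run for the root and recurse into each pruned subtree. This takes $O(n)$ time, since each vertex is kept or pruned in at most one trace. We have now proved the bound $O(n^2(P^*+1))$ of [6].

The rest of this section is needed only to gain the further factor of n. We do so by never computing the same entry twice.

Choose the postorder so that the first child of each vertex has a largest subtree. Call a vertex a *top* if it is the root or is not a first child. The *chain* of a top t is the path descending from t through first children. The chains partition V.

Every u on the chain of t has $s(u)=s(t)$, so $T_u-u$ is an initial segment of $T_t$. The charges do not depend on u, and (R) does not involve the capacity. All runs on the chain can therefore share one table, adding rows and columns as needed. By (1) this table has $|T_t|$ rows and $c(t)+1$ columns. Each run tests its stopping condition in a different row. The whole chain thus costs $O(|T_t|(c(t)+1))$.

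Chains with $c(t)=0$ need no table, because cutting all edges of value zero is optimal for each of their subtrees. One linear pass identifies them. Put

$$z(u)=w(u)+\sum\{z(j): j\text{ a child of }u,\ p(e_j)>0\}.$$

Then $c(u)=0$ exactly when $z(u)\le B$ and $c(j)=0$ for every child j. The total time is therefore $O(n+\sum_t|T_t|\,c(t))$, the sum being over all tops.

A top other than the root has a subtree at most half as large as its parent's. So the tops with exactly k tops above them have subtrees of size at most $n/2^k$, and these subtrees are pairwise disjoint. By (1),

$$\sum_t |T_t|\,c(t)\ \le\ \sum_{k\ge0}\frac{n}{2^k}\,P^*\ =\ 2nP^*.$$

This completes the proof of part (a).

## 5. Approximation by Halving

In each of our problems a solution is a set of vertices or edges, and its feasibility does not depend on the values. Part (b) therefore follows from part (a) and the next lemma, with $\tau=n$.

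**Lemma 2.** *Consider maximizing, or minimizing, $p(S)=\sum_{x\in S}p(x)$ over a fixed non-empty family of subsets of a set of at most n elements. Suppose that for all non-negative integer values an optimal set can be found in time $O(\tau(K+1))$, where K is the optimum and $\tau\ge n$. Then for all such values and $0<\varepsilon\le1$, a set in the family with relative error at most $\varepsilon$ can be found in time $O(\tau n/\varepsilon)$.*

*Proof.* Start with $\delta=1+\max_x p(x)$ and repeat the following.

1. Solve the problem exactly for the values $\lfloor p(x)/\delta\rfloor$, obtaining a set S of rounded value K.
2. If $K\ge n/\varepsilon$, return S.
3. If $0<K<n/\varepsilon$, halve $\delta$.
4. If $K=0$, lower $\delta$ to the largest positive value $p(x)<\delta$. If there is none, return S.

Rounding down to multiples of $\delta$ lowers the value of any set by between 0 and $n\delta$. Whether we maximize or minimize, it follows that

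$$\text{both }P^*\text{ and }p(S)\text{ lie in }[\,\delta K,\ \delta(K+n)\,].\tag{2}$$

A set returned in Step 2 therefore has error at most $n\delta\le\varepsilon\delta K\le\varepsilon P^*$.

If $K=0$, then some set of value at least $P^*$ consists only of elements of value below $\delta$. Indeed, we may take an optimal set when maximizing, and S when minimizing. So Step 4 either produces a new $\delta$ with $P^*\le n\delta$, or returns S with $p(S)=P^*=0$.

For the running time, observe that $P^*/\delta\le4n/\varepsilon$ throughout. At the start and after Step 4 the ratio is at most n. After Step 3 it is at most $2(K+n)<4n/\varepsilon$, by (2).

Since K cannot decrease as $\delta$ decreases, the rounds with $K=0$ come first. There are at most $n+1$ of them, each costing $O(\tau)$. Each later round costs $O(\tau K)$, which is $O(\tau P^*/\delta)$ by (2). In these rounds $P^*/\delta$ is positive, doubles each time, and never exceeds $4n/\varepsilon$. So the loop halts, and the costs sum to $O(\tau n/\varepsilon)$. □

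The Theorem is now proved. Even without the shared tables of Section 4, Lemma 2 with $\tau=n^2$ gives a Tree Partition scheme running in time $O(n^3/\varepsilon)$, which is within the bound of [6].

## 6. Saving Storage

Adapting ideas from [12], Johnson and Niemi also compute the optimal value while holding only $O(\log n)$ vectors. Their method discards vectors and later regenerates them by running a rule backwards. With the largest-first postorder of Section 4, no such step is needed.

Fix a bound Q and evaluate (R) row by row for $0\le q\le Q$, discarding each row after its last use. Once row i is finished, an earlier row is still needed only if it is row $s(j)$ for some j with $s(j)<i<j$. Such a j is an ancestor of i. On the path from i to the root, s changes only when we leave a top, and then the subtree size at least doubles. Hence at most $1+\log_2n$ earlier rows are needed.

Start with $Q=1$, and begin again with Q doubled whenever the stopping column of Lemma 1 is not reached. This changes the time by only a constant factor.

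For Tree Partition, do this for one chain at a time, in increasing order of the tops. When the chain of t is treated, $c(j)$ is already known for every $j\in T_t$ off the chain. For u on the chain, $c(u)$ is read from row $u-1$, just before row u requires it.

Thus each algorithm of part (a) finds the optimal value within its stated time using $O(n+(K+1)\log n)$ words, where K is $P^*$ or $P-P^*$ as appropriate.

A solution can be recovered in the same space by the device of [6]. Remember the choices made in (R) for $\Theta(\log n)$ consecutive rows, and recompute the table whenever the trace leaves them. The rows of each table are traced in decreasing order. This holds for shared tables too, because a trace that prunes at a chain vertex h ends there, and the next begins in row $h-1$. The time therefore grows by a factor of $O(n/\log n)$.

## 7. Concluding Remarks

The three problems ask for the same kind of object, a family of disjoint postorder intervals. An out-tree solution is what the intervals leave uncovered, and an in-tree solution is what they cover. In a partition, the block containing the root is what they leave uncovered, and each interval is charged for its parent edge and its own optimum.

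We have not revisited two side results of [6]: the bottom-up algorithm for arbitrarily oriented trees, and the strong NP-completeness of both problems on general graphs. In an arbitrarily oriented tree, neither a closed set nor its complement need be a union of subtrees $T_j$, so Lemma 1 does not apply as it stands.
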